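# Simple Statistical Gradient-Following Algorithms Can Have Any Limiting Learning Curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** The average weight change of a REINFORCE algorithm lies along the gradient of expected reinforcement. This article shows that, with a constant learning rate and zero baseline, this places essentially no restriction on long-run performance. For every infinite sequence of performance levels and every accuracy, we construct a finite stationary task for a team of Bernoulli-logistic units on which the expected reinforcement eventually passes through plateaus at those levels, in order and to that accuracy. This happens with probability one, for every positive learning rate, and from every initial weight vector. For a computable sequence the task can be taken rational. It follows that the almost sure limiting performance cannot be predicted even with an oracle for the halting problem. A two-unit example shows that convergence can also fail for every bounded baseline.

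**Keywords.** Reinforcement learning, connectionist networks, limiting behavior, mathematical analysis

## 1. Introduction

Williams (1992) proved that REINFORCE algorithms move uphill on average, and he named the absence of a convergence theory as a main weakness of his analysis. In his Section 8.1 he suggested that their limiting behaviors resemble those of the linear reward-inaction automaton. His informal conjecture was that they converge either to a local maximum or to some other point at which the network is deterministic.

Later work supports this picture when each action has its own parameter. There, REINFORCE converges almost surely to an optimal policy at any constant learning rate, both in bandit problems with distinct mean rewards (Mei et al., 2024) and in finite-horizon problems (Robertson et al., 2025). Negative results for policy gradient methods include very slow convergence (Li, Wei, Chi, & Chen, 2021) and failure to reach the optimum with linear features (Lin et al., 2025). For a supervised problem, Damian, Ma, and Lee (2021) give a numerical example in which sampling noise makes stochastic gradient descent cycle.

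Here we ask which learning curves are possible in the long run. For Williams's basic rule, with constant rate and zero baseline, we show that every sequence of plateaus occurs, to any fixed accuracy and apart from an initial segment.

The closest earlier results concern the computational power of learning dynamics. Gradient descent can simulate computations using specially constructed losses or training sequences (Chatziafratis, Roughgarden, & Wang, 2019; Welper, 2020), and replicator dynamics in matrix games can simulate a universal Turing machine (Andrade, Frongillo, & Piliouras, 2022). Those simulations are deterministic and begin at prepared initial states. Our learner samples its inputs and outputs, and all its units receive the same reinforcement. One task serves for every learning rate, and the prescribed behavior occurs almost surely from every initial state.

Several ingredients have precedents:

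- Siegelmann and Sontag (1994) store an infinite sequence in a real parameter.
- Miller (2000) uses irrational constants to obtain counters in timed automata.
- Baeumer and Kresin (2026) protect a stochastic simulation by letting its scale grow geometrically.
- Cummings, Doty, and Soloveichik (2016) obtain probability-one limiting computation in chemical reaction networks.
- Recovery from an arbitrary state is Dijkstra's (1974) self-stabilization.
- The races in Appendix A resemble strongly reinforced urns (Davis, 1990).

## 2. Networks, tasks, and learning curves

A network consists of $n$ Bernoulli-logistic units. Unit $j$ has one input $x_j$ and one weight $w_j$. Independently of the other units, it outputs $y_j=1$ with probability $p_j=f(w_jx_j)$ and $y_j=0$ otherwise, where $f(s)=1/(1+e^{-s})$.

A *task* consists of a distribution on finitely many input patterns $\mathbf x$ and, for each pair $(\mathbf x,\mathbf y)$, a distribution of the reinforcement $r\in\{0,1\}$. Patterns are drawn independently on successive trials. After each trial the weights change by

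$$\Delta w_j=\alpha(r-b)(y_j-p_j)x_j, \tag{1}$$

where $\alpha>0$ is constant. Except in Proposition 1, we take $b=0$. This is equation (8) of Williams (1992), the associative reward-inaction algorithm.

Let $J(\mathbf w)=E\{r\mid\mathbf w\}$. Williams's Theorem 1 gives $E\{\Delta\mathbf w\mid\mathbf w\}=\alpha\nabla J(\mathbf w)$. The *learning curve* is the sequence $J_t=J(\mathbf w(t))$.

Let $s_1,s_2,\ldots\in[0,1]$. We say that the learning curve *follows $(s_N)$ within $\varepsilon$* if there are trials $T_N<T_N'\le T_{N+1}$, defined for all sufficiently large $N$, such that:

1. $|J_t-s_N|\le\varepsilon$ for $T_N\le t<T_N'$;
2. $J_t$ is within $\varepsilon$ of the interval between $s_N$ and $s_{N+1}$ for $T_N'\le t<T_{N+1}$;
3. $T_N/T_N'\to0$ and $T_{N+1}/T_N'\to1$.

Thus each late plateau lasts much longer than the whole preceding history, and the transitions are comparatively brief.

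## 3. A two-unit example

Consider two units and the equally likely patterns $(1,2)$ and $(2,1)$. On the first, $r=1$ exactly when $y_1=y_2$. On the second, $r=1$ exactly when $y_1\ne y_2$.

**Proposition 1.** On this task, let $\alpha>0$ and the initial weights be arbitrary, and let $b$ be any bounded baseline determined by the past and the current pattern. With probability one, $(w_1,w_2)$ has no limit in $[-\infty,\infty]^2$.

The proof is in Appendix B. This already contradicts Williams's conjecture, read as an assertion of convergence.

The reason is that a unit with a large weight explores almost exclusively on the pattern giving it the smallest input. Unit 1 therefore learns to agree, while unit 2 learns to disagree. Although the reinforcement is shared, each unit can in effect be given its own objective.

## 4. Arbitrary learning curves

The following results are proved in Appendix A.

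**Theorem 1.** For every $\varepsilon\in(0,1)$ there is an $n$ with the following property. For every sequence $(s_N)$ in $[0,1]$ there is a task for $n$ units such that, for every $\alpha>0$ and every initial weight vector, the learning curve of (1) with $b=0$ follows $(s_N)$ within $\varepsilon$ with probability one.

The task in Theorem 1 contains a real parameter encoding the sequence. For computable sequences this is unnecessary.

**Theorem 2.** From a rational $\varepsilon\in(0,1)$ and a program for a computable sequence of rationals $s_N\in[0,1]$, one can compute a network and a task, with rational inputs and probabilities, for which the conclusion of Theorem 1 holds.

**Corollary 1.** Fix any $\alpha>0$, and use (1) with $b=0$ from zero initial weights. No algorithm, even with an oracle for the halting problem, distinguishes rational tasks on which $\liminf J_t\ge0.99$ almost surely from those on which $\liminf J_t\le0.01$ almost surely.

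## 5. Construction of the tasks

We use the signs of the weights to hold the control state of a program and their magnitudes to hold its data. A unit with input 1 takes about $e^m$ trials to reverse a weight of magnitude $m$. During that time, a unit with input $1/\gamma$ whose present output is being rewarded grows to magnitude about $\gamma m$. This provides multiplication by constants. A race between two reversing units provides comparison.

### 5.1. Tasks from graphs

Let the units be the vertices of a directed graph with no loops or two-cycles, in which every vertex has a successor. Suppose we are given *gains* $\gamma(v,j)\ge1$ and *levels* $\lambda(v)\in\{1/L,2/L,\ldots,1\}$, where $L=\lceil2/\varepsilon\rceil$.

For a set $S$ of units, define the goal and gain of unit $j$ by

$$g_j(S)=\begin{cases}1&\text{if }S\setminus\{j\}\text{ is empty, or is }\{u\}\text{ with }u\to j,\\0&\text{otherwise,}\end{cases}$$

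$$\gamma_j(S)=\begin{cases}\gamma(v,j)&\text{if }S\setminus\{j\}=\{u,v\}\text{ with }u\to v,\\1&\text{otherwise.}\end{cases}$$

Neither depends on whether $j\in S$. Put $\lambda(\{v\})=\lambda(v)$, put $\lambda(\{u,v\})=\lambda(v)$ when $u\to v$, and put $\lambda(S)=1$ for all other sets.

The task has two kinds of pattern. In their description, $S$ is the set of units that output 1.

- For each unit $j$ and each gain value $\gamma$, including 1, the *probe* $(j,\gamma)$ gives input $1/\gamma$ to unit $j$ and input 2 to all others. It yields $r=1$ exactly when $\gamma=\gamma_j(S)$ and $y_j=g_j(S)$. The probes have a common probability $\pi$ and total probability $\varepsilon/4$.
- The *main pattern* gives input 2 to every unit and yields $r=1$ with probability $\lambda(S)$. It has probability $1-\varepsilon/4$.

### 5.2. Graphs from programs

A program has positive real registers $Z_1,\ldots,Z_d$, with $d\ge2$, and finitely many instructions. An instruction performs the simultaneous assignment

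$$Z_a\leftarrow\max_b\kappa_{ab}Z_b. \tag{2}$$

It has one or two *exits* $e$, each leading to an instruction other than itself. It takes the exit with the smaller value of $\max_b\kappa_{eb}Z_b$, computed from the old registers. All coefficients lie in $[1/16,2]$. Each instruction carries a level.

For each instruction $I$, form a path $(I,1)\to\cdots\to(I,d)$. For each exit $e$ leading to $I'$, add a vertex $(I,e)$ and edges $(I,d)\to(I,e)\to(I',1)$. The vertices $(I,a)$ and $(I,e)$ receive the level of $I$. For every successor $I'$ and exit $e$ of $I$, use the coefficients of $I$ to set

$$\gamma((I,b),(I',a))=100^{\,d+1+a-b}\kappa_{ab},\qquad \gamma((I,b),(I,e))=100^{\,d+1-b}\kappa_{eb}. \tag{3}$$

All other gains are 1.

### 5.3. The program

Round each $s_N$ to a level $\hat s_N$ with $|\hat s_N-s_N|\le\varepsilon/2$. We use a counter machine $\mathcal M$ that starts with zero counters and runs forever. Each control state shows either a level or nothing. We require that $\mathcal M$ show $\hat s_N$ during an interval of steps $[a_N,b_N]$, and nothing between these intervals, where

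$$b_N\ge2^{a_N},\qquad a_{N+1}\ge2^{b_N}. \tag{4}$$

For Theorem 2, such a machine can be constructed because counter machines compute all computable functions (Minsky, 1967). To obtain (4), it keeps count of its steps and inserts waiting loops.

For Theorem 1, encode the levels by blocks of digits $d_i\in\{2,5\}$ and let $\rho=\sum_i d_i8^{-i}$. Put

$$\theta=\log_2(3/2)=0.5849\ldots$$

Give $\mathcal M$ a *dial* that it can set to zero, advance by $\rho$ modulo 1, and compare with $\theta$. After $8^{i-1}$ advances from zero, the dial lies in $[0.28,0.34]$ if $d_i=2$ and in $[0.66,0.72]$ if $d_i=5$. The machine tests the dial only at such moments. One machine, depending only on $L$, thus serves for all sequences.

Our program has registers $A,B,X,T$, one register for each counter, and one for the dial if present. We describe it in terms of *readings*, writing $X$ for $\log_2(Z_X/Z_A)$, and so on. Copying a register with a constant factor means using that factor as one coefficient and $1/16$ for the others in its row. Operands of comparisons are formed in the same way. Registers not mentioned are copied to themselves.

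Let turn$(X)$ mean: if $X<1-\theta$, add $\theta$ to $X$, and otherwise add $\theta-1$. This rotates $X$ modulo 1 using only the rational coefficients $4/3$, $3/2$, and $3/4$. A *round* of the program consists of four lines.

1. Set $X\leftarrow0$. Repeat turn$(X)$ until $X<B$.
2. Set $X\leftarrow0$. Repeat turn$(X)$ until $X<B$. Set $B\leftarrow X$.
3. Repeat turn$(X)$ until $X<B$.
4. Copy $X$ into $T$ and all counter registers, and put $\mathcal M$ in its initial state. Repeat one step of $\mathcal M$ followed by turn$(T)$ until $T<B$. If $\mathcal M$ now shows a level, adopt it as the current level. Set $B\leftarrow X$ and return to line 1.

Each loop body is executed at least once. A counter is incremented by a turn and, when nonzero, decremented by the inverse rotation. It is declared zero when its reading is below $B$. The dial is rotated in the same way, using $\rho$. The state of $\mathcal M$ and the current level are part of the program's finite control.

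Each instruction above is preceded by two *guards*. The first goes to a reset instruction if $Z_A<\frac14\max_aZ_a$. The second goes to it if $Z_B<Z_A$. The reset sets all registers to $\max_aZ_a$, except that $Z_B$ receives $3/2$ times this value, and then goes to line 1.

The rounds will drive $B$ toward zero, and so simulate $\mathcal M$ from its beginning for longer and longer. The only purpose of line 1 is to let the weights grow, which makes the remaining lines accurate.

## 6. Scope of the results

The sampling noise is essential, since $J$ is nondecreasing along the averaged flow $\dot{\mathbf w}=\nabla J$. Learning rates with $\sum_t\alpha_t^2<\infty$ also remove the phenomenon. The second derivatives of $J$ are bounded, so $J_t+C\sum_{s<t}\alpha_s^2$ is then a bounded submartingale for a suitable $C$, and $J_t$ converges. No positive constant rate, however small, has this effect on our tasks.

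Theorems 1 and 2 use the zero baseline, under which unrewarded probes cause no weight change. We do not claim them for reinforcement comparison. The tasks are artificial, and we give no bound on the time before the prescribed behavior begins.

## 7. Conclusion

For Williams's basic constant-rate rule, the gradient property cannot be strengthened to a general guarantee that performance converges, or even that it settles into a periodic or computably predictable pattern. This remains so for arbitrarily small rates and every initialization. A convergence theory for this rule must restrict the network or the task.

## Appendix A

This appendix proves Theorems 1 and 2 and Corollary 1. The positive constants $c,C$, and those implicit in $O(\cdot)$, may depend on the task and $\alpha$. They do not depend on the weights or on the parameter $R$ below.

### A.1. Results for a single change of sign

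Write $m_j=|w_j|$ and $S=\{j:w_j>0\}$. Unit $j$ is *stable* if its membership in $S$ agrees with $g_j(S)$. Let $U$ be the set of unstable units, which is never empty, and put $k_j=1/\gamma_j(S)\le1$.

**Fact 1.** Given $H$, there are $H'$ and $c_H>0$ with the following property. From any weights, with probability at least $c_H$, a fixed number of trials preserves $S$, makes every magnitude at least $H$, and changes those above $H'$ by less than 1.

*Proof.* With probability bounded below, the main pattern is presented, all outputs agree with $S$, and $r=1$. Each $m_j$ then increases by $2\alpha f(-2m_j)$. A fixed number of such trials suffices. ∎

**Lemma 1.** Let $R$ be sufficiently large. Suppose $m_j\ge R$ for all $j$ and $m_j\ge R^3$ for $j\in U$. Put $\tau=\min_{j\in U}k_jm_j$. With probability at least $1-C/R^2$, there follows a *phase*, ending at a stopping time, after which exactly one unit $i\in U$ has the opposite sign. This *winner* satisfies $k_im_i=\tau+O(R^2)$, and the new magnitudes satisfy

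$$\begin{aligned}
&R+1\le m_i'\le R+C,\\
&m_j'=m_j+O(R^2)&&(j\in U\setminus\{i\}),\\
&m_j'=\max(m_j,\gamma_j(S)\tau)+O(R^2)&&(j\notin U).
\end{aligned}$$

The phase has a first part of $e^{\tau+O(R)}$ trials and a second of at most $e^{2R}$ trials. Except for unit $i$ in the second part, all units keep their signs and have magnitude at least $R$.

Moreover, if $i\in U$ and $k_im_i\le\tau+D$, then all this happens with winner $i$ with probability at least $c(D)-C/R^2$, where $c(D)>0$ does not depend on $R$.

*Proof.* The first part ends at the first time $t_1$ when an unstable unit has magnitude at most $R$.

*A modified process.* Until $t_1$, force every unit with input 2 to output according to its sign. On a rewarded trial such a unit moves outward by $2\alpha f(-2m_j)$. For each unstable unit, cap the total of these outward moves at 1.

The only other moves of unit $j$ come from the probe $(j,\gamma_j(S))$. If $j$ is stable, then with probability at least $\pi/2$ per trial it moves outward by $\alpha k_jf(-k_jm_j)$. If $j$ is unstable, then with probability $\pi f(-k_jm_j)$ it *jumps* inward by between $\alpha k_j/2$ and $\alpha k_j$.

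For unstable $j$, the quantity $e^{-2m_j}$ is at most $Ce^{-m_j}$ times its jump probability. Its magnitude at its $l$th jump from the last is at least $R+cl-C$. Hence

$$E\sum_{t<t_1}e^{-2m_j(t)}\le Ce^{-R}.$$

For stable $j$, let $h=e^{k_jm_j}$. Each trial increases $h$ by at most $C$, and with probability at least $\pi/2$ by at least $c$. Binomial comparison and the inequality $e^{-2m_j}\le e^{-R/2}h^{-3/2}$ give

$$E\sum_{t<t_1}e^{-2m_j(t)}\le Ce^{-R/2}\sum_{t\ge0}(1+t)^{-3/2}.$$

These sums bound, up to constants, the probability that forcing or capping ever makes a difference. The true and modified processes can therefore be coupled through $t_1$ with failure probability $Ce^{-R/2}$. We analyze the modified process.

*The race.* Begin an *attempt* by choosing an unstable unit with the least current value of $k_jm_j$. The attempt fails when another unit jumps, and a new attempt then begins.

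After $l$ jumps of the chosen unit in an attempt, the odds that the next jump belongs to another unit are at most $Ce^{-cl}$. An attempt therefore lasts until $t_1$ with probability at least $\prod_l(1+Ce^{-cl})^{-1}>0$. Its expected number of jumps, counted only if it fails, is at most $\sum_l(l+1)Ce^{-cl}$. The total number of jumps in failed attempts thus has bounded mean, and exceeds $R^2$ with probability at most $C/R^2$.

This proves the claims about the winner's initial magnitude and the other unstable units. If $k_im_i\le\tau+D$, the same product with $C$ replaced by $Ce^D$ bounds from below the probability that $i$ makes every jump.

*The duration.* Before the first jump, the jump probability per trial is at most $Ce^{-\tau}$. After $l$ of its own jumps, a unit attaining $\tau$ has jump probability at least $ce^{-\tau+cl}$, so $Et_1\le Ce^\tau$. Hence $|\ln t_1-\tau|\le R$ except with probability $Ce^{-R}$.

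For a stable unit, binomial tail bounds show that, except with probability $Ce^{-cR}$,

$$h(0)+ct\le h(t)\le h(0)+Ct\qquad(R\le t\le t_1).$$

Taking logarithms at $t_1$ gives the formula for stable units.

*The crossing.* At $t_1$, all units other than the winner $i$ have magnitude at least $cR^3$. Except with probability $Ce^{-R}$, for the next $e^{2R}$ trials they all output according to their signs, whatever the pattern, and move by less than 1. We may therefore force their outputs.

Let $z=\pm w_i$, oriented so that its goal is the positive sign, and let $k=k_i$. Initially $z\ge-R$. With probability $\pi f(kz)$, its probe increases $z$ by $\alpha kf(-kz)$. All other changes of $z$ have input 2, and their expected absolute size is at most $4\alpha f'(2z)$.

Since $f'(2z)/f'(kz)\to0$ as $|z|\to\infty$, there is a constant $z_0$ such that, for $|z|>z_0$,

$$E\{\Delta e^{-z}\}\le0,\qquad E\{\Delta\sinh kz\}\ge c,$$

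where the expectations are conditional on the past.

From $[-z_0,z_0]$, a bounded run of rewarded probes carries $z$ beyond $z_0+1$ with probability at least $c$. By the first inequality it then returns with probability at most $1/e$. The expected number of trials spent in $[-z_0,z_0]$ is therefore bounded.

By the second inequality and optional stopping, the expected time to reach $R+1$ is at most $Ce^R$. This time exceeds $e^{2R}$ with probability at most $Ce^{-R}$. End the phase when $z$ first reaches or passes $R+1$. ∎

### A.2. Results on the execution of programs

A *run with parameter $R$* applies Lemma 1 successively with $R,R+1,R+2,\ldots$. It *succeeds* if the conclusions hold in every phase.

Instruction $I$ *starts* when a phase ends with $S$ consisting of an exit vertex leading to $(I,1)$. At that time define

$$Z_a=m_{(I,a)}/100^a,\qquad \mu=\max_aZ_a,\qquad M=\max_jm_j/100^{a(j)}.$$

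Here $a(j)=a$ for a vertex $(I',a)$, and $a(j)=0$ for an exit vertex. Call the start *clean* if $Z_a\ge M/33$ for all $a$.

An execution has *tolerance* $\eta$ if, for each $k\ge1$, its $k$th instruction errs by at most $\eta2^{-k}$ in each reading, and branches correctly whenever the base-2 logarithms of its operands differ by more than this.

**Lemma 2.** Let $R$ be large, and let $K$ be sufficiently large in terms of $R$. Suppose all magnitudes are at least $R$, and all except possibly that of one stable unit are at least $K$. The run with parameter $R$ succeeds with probability at least $1-C/R$. On success:

(a) every sufficiently late start is clean, and the magnitudes other than that of the latest winner, measured at the ends of phases, tend to infinity;

(b) if the run begins at a clean start, then all starts are clean and the program is executed with tolerance $CR^2/\mu$, where $\mu$ has its initial value.

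*Proof.* The failure probabilities sum to at most $C/R$, provided the hypotheses of Lemma 1 continue to hold. We verify them along a successful run. Equations and inequalities for magnitudes below hold up to a constant times the square of the current parameter.

After a phase, every unit but the winner has magnitude at least $\tau$, and the winner is stable. So $\tau$ falls by at most a constant factor per phase. If $|S|\ge2$, only members of $S$ are unstable. If $S$ is empty, one unit joins it. Thus $S$ is a singleton within $n$ phases.

At $S=\{u\}$, the unstable units are the successors of $u$, and all gains are 1. A successor $v$ of least magnitude wins. At $S=\{u,v\}$, only $u$ is unstable. These two phases form a *move* to $\{v\}$. In terms of the magnitudes before the move, its effect is

$$\tau=\max(m_u,m_v),\quad m_v'=\tau,\quad m_u'=0,\quad m_j'=\max(m_j,\gamma(v,j)\tau)\quad(j\ne u,v). \tag{5}$$

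Since $u$ is not a successor of $v$, every move after the first has $m_u\le m_v$. From then on $\tau=m_v$, and $\tau$ does not decrease.

During instruction $I$, the move to $(I,b)$ therefore has $100^bZ_b\le\tau\le100^b\mu$. Put $Q=100^{d+1}$. By (3) and (5), at the next start

$$Z_a'\ge Q\mu/16,\qquad M'\le\max(M,2Q\mu). \tag{6}$$

Thus $\mu$ and $\tau$ grow geometrically, while the parameter grows linearly. For large $K$ this maintains the hypotheses of Lemma 1.

As long as $M>2Q\mu$, only the error terms can increase $M$, so it grows at most polynomially. Eventually $M\le2Q\mu$, and (6) makes the next start clean. A clean start itself satisfies $M\le2Q\mu$. This proves (a).

At a clean start the numbers $100^bZ_b$ increase with $b$ and exceed the magnitude of the active exit vertex. The move to $(I,b)$ then has $\tau=100^bZ_b$. By (3), the instruction writes

$$100^aQ\max_b\kappa_{ab}Z_b\ \text{ into }(I',a),\qquad Q\max_b\kappa_{eb}Z_b\ \text{ into }(I,e).$$

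These values exceed the old contents, because $Q/16>33$. They also exceed everything written there with gain 1 before they are read, because $100/16>2$. So (2) is performed up to the common factor $Q$, and the race selects the prescribed exit. The relative error in the $k$th instruction is at most $C(R+k)^24^{-k}/\mu$, which proves (b). ∎

### A.3. Results for the program

In this subsection constants are absolute. Write $\{s\}$ for the fractional part of $s$ and $\|s\|$ for its distance to the nearest integer.

**Fact 2.** There is a $\nu$ such that $\|j\theta\|\ge cj^{-\nu}$ for all $j\ge1$. For $0<\delta\le1/2$, any $\delta^{-C}$ consecutive points of an orbit of rotation by $\theta$ meet every open arc of length $\delta$.

*Proof.* Baker (1975, Theorem 3.1) gives $|a\ln2+b\ln3|\ge\max(2,|a|,|b|)^{-C}$ for integers $a,b$ not both zero. This is the first claim. By Dirichlet's theorem, some $1\le q\le2/\delta$ has $\|q\theta\|<\delta$. Since also $\|q\theta\|\ge c\delta^\nu$, every $q$th orbit point advances around the circle in steps shorter than $\delta$ but at least $c\delta^\nu$. ∎

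**Lemma 3.** There is an $\eta_0>0$ with the following property. Suppose an execution begins at a second guard, with all readings at most $2.1$ and with $B>0$, and has tolerance at most $\min(\eta_0,B/10)$.

(a) It eventually finishes its current line or resets.

(b) If it begins just before line 1, then from some time on the levels adopted in line 4 come from the intervals $[a_N,b_N]$ in nondecreasing order of $N$. Every sufficiently large $N$ occurs, each finitely often.

*Proof.* An instruction raises the largest register by at most a factor of 2. Until a reset, the first guard therefore keeps all readings below $3.5$. The coefficients $1/16$ can then only replace a reading or operand below $-1/2$ by another below $-1/2$. This affects neither $A$, nor $B$, nor any value used below.

(a) Otherwise one loop runs forever, with $B$ bounded away from zero. Its register, $X$ or $T$, is turned infinitely often and is eventually at most $1+o(1)$. The errors are summable, so after $j$ turns it equals $\xi+j\theta+o(1)$ modulo 1 for some $\xi$. By density it eventually falls below $B/2$, which ends the loop.

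(b) First suppose that no reset occurs. Consider a round whose remaining tolerance is at most $\min(\eta_0,B/10)$, and put $\delta=\min(B,1/2)$.

Line 1 ends by (a). If it takes $j$ turns, then $\|j\theta\|\le2\delta$, so $j\ge c\delta^{-1/\nu}$. The remaining tolerance is then at most

$$\eta_0\,2^{-c\delta^{-1/\nu}}\le\delta^E.$$

Here $E$ may be any prescribed constant, provided $\eta_0$ is small enough. We also take $\eta_0\le0.01$.

By repeated use of Fact 2, all orbit indices arising below, in this round and the next, are at most $\delta^{-C}$. Distinct orbit points with such indices are at least $\delta^{C'}$ apart. Neither exponent depends on $E$. Choose $E$ much larger than $C'$, so that all comparisons between such points are correct.

Line 2 stops at an index $j_1$ for which $\beta=\{j_1\theta\}$ is smaller than every earlier $\{j\theta\}$ with $j\ge1$. This holds even if a comparison with the old $B$ is nearly tied, because at most one of these orbit points is that close to $B$. Line 3 stops at the next record minimum $\beta'=\{j_2\theta\}<\beta$.

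In line 4, the counter value $l$ is represented by $\{(j_2+l)\theta\}$. Let $q\ge1$ be least with $\{(j_2+q)\theta\}<\beta$. The loop runs exactly $q$ times. Every counter tested is less than $q$, so all zero tests are correct. Dial tests are correct by their fixed margins. Thus line 4 simulates the first $q$ steps of $\mathcal M$.

The round ends with $B=\beta'+O(\delta^E)$, so the tolerance hypothesis holds again. In the next round, separation of orbit points shows that line 2 stops at a value no greater than the present $\beta'$.

Let $\delta_k$ be the exact value $\beta'$ inherited by round $k$, and let $q_k$ be the value of $q$ in that round. The $\delta_k$ are strictly decreasing record minima, so they tend to zero. Since $\|q\theta\|<\beta$, Fact 2 gives, for large $k$,

$$\delta_k^C\le\delta_{k+1}<\delta_k,\qquad c\delta_k^{-1/\nu}\le q_k\le\delta_k^{-C}.$$

Consequently, for large $k$,

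$$q_k\to\infty,\qquad q_{k+1}\le q_k^C,\qquad q_{k'}\ge q_k^{1/C}\quad(k'\ge k).$$

By (4), for large $N$ the first $q_k\ge a_N$ is at most $b_N$. Also, once $q_k\ge a_{N+1}$, no later value is at most $b_N$. This is the claimed order.

Finally, after a reset we have $B=\theta$ up to the tolerance, so the preceding analysis applies afresh. All readings then stay within $[-0.1,1.1]$, and $B$ stays above the remaining tolerance. Neither guard causes another reset. ∎

### A.4. Proofs of the main results

*Proof of Theorems 1 and 2.* Use the task of Section 5. With the dial, the number of units depends only on $\varepsilon$. Without it, all data are rational and the construction is effective.

Let $\mathcal E$ be the event that the learning curve follows $(s_N)$ within $\varepsilon$. We show that its probability is bounded below, uniformly in the initial weights.

Fix $R_0$ so that runs with parameter at least $R_0$ succeed with probability at least $1/2$. By Fact 1 and Lemma 2, with probability bounded below we reach a clean start of a second guard with all readings at most $2.1$. We may also require that all magnitudes but that of the latest winner exceed any prescribed constant.

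At such a start, begin a new run with parameter $R_0$. Its tolerance is $C_0R_0^2/\mu$ for a constant $C_0$, and we may assume this is at most $\eta_0$. Put $D=10C_0R_0^2$. There are two cases.

*Case 1: $Z_B-Z_A>D$.* Then $B\ge D/\mu$, so Lemma 3 applies. With probability at least $1/2$, the current line finishes or a reset occurs. If we are just before line 1, the conclusion of Lemma 3(b) holds with that probability.

*Case 2: $Z_B-Z_A\le D$.* With probability at least $1/2$, we reach the guard's race with the magnitude of the reset exit exceeding that of the other exit by at most a constant $D'$. Choose $R_1\ge R_0$ so large that $c(D'+2)-C/R_1^2>0$ in Lemma 1. We may assume that the prescribed constant above was chosen large in terms of $R_1$.

Use Fact 1 to raise the one small magnitude to $R_1$, changing the others by less than 1, and continue with parameter $R_1$. With probability bounded below, the reset exit wins and the run succeeds. The extra errors are bounded, so the starts remain clean. We arrive just before line 1 with $Z_B/Z_A$ close to $3/2$, which is Case 1.

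There are only four lines. A bounded number of applications of these cases therefore gives, with probability at least some $c_*>0$, an infinite successful run satisfying Lemma 3(b).

On such a run, in the first part of a phase with parameter $R$,

$$|J_t-\lambda(S)|\le\varepsilon/4+O(e^{-2R}).$$

In the second part, the same bound holds with $\lambda(S)$ replaced by a convex combination of the levels before and after the sign change. These levels agree except when the program adopts a new level.

Consider the phase that first adopts a level from $[a_{N+1},b_{N+1}]$. Let $T_N'$ be the end of its first part and $T_{N+1}$ the end of its second. Since $R\to\infty$ and $|\hat s_N-s_N|\le\varepsilon/2$, conditions 1 and 2 of Section 2 hold. Condition 3 follows from the durations in Lemma 1, because $\tau$ grows geometrically from instruction to instruction while $R$ grows linearly. Thus $Pr\{\mathcal E\}\ge c_*$ from every initial weight vector.

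The event $\mathcal E$ is analytic, hence measurable for the completed law, and it is unaffected by deleting finitely many trials. The weights form a Markov chain. Therefore the conditional probability of $\mathcal E$, given the first $t$ trials, is at least $c_*$ for every $t$. By Lévy's zero-one law these conditional probabilities converge almost surely to the indicator of $\mathcal E$. Hence $Pr\{\mathcal E\}=1$. ∎

*Proof of Corollary 1.* Given a program enumerating a set, let $s_N=0$ if it enumerates a new element at step $N$, and let $s_N=1$ otherwise. Apply Theorem 2 with $\varepsilon=0.01$. Almost surely, $\liminf J_t\ge0.99$ if the set is finite and $\liminf J_t\le0.01$ if it is infinite. Finiteness of an enumerable set is $\Sigma_2^0$-complete (Rogers, 1967), so it cannot be decided with a halting oracle. ∎

## Appendix B

This appendix proves Proposition 1.

Given the pattern and the other unit's output, the two values of $y_j$ yield reinforcements 0 and 1. One of them has $|r-b|\ge1/2$. While $w_j$ lies in a bounded interval, it therefore has conditional probability bounded below of making a step of size bounded below. By the conditional Borel-Cantelli lemma, almost surely it has no finite limit.

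The expected changes do not depend on the baseline, and are

$$E\{\Delta w_1\}=\tfrac\alpha2\big[f'(w_1)(2f(2w_2)-1)+2f'(2w_1)(1-2f(w_2))\big],$$

$$E\{\Delta w_2\}=\tfrac\alpha2\big[f'(w_2)(1-2f(2w_1))+2f'(2w_2)(2f(w_1)-1)\big].$$

When both magnitudes are large, the first has the sign of $w_2$ and the second has the sign of $-w_1$. If both weights had infinite limits, one would eventually have expected changes directed away from its limit. Its martingale part would then tend to that infinite limit. This has probability zero, since a martingale with bounded increments almost surely either converges or is unbounded in both directions. ∎
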